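# Graph Neural Networks Cannot Amortize Interior-Point Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing graph neural networks (MPNNs) are often trained to imitate interior-point methods for linear optimization problems (LPs). Qian, Chételat, and Morris showed that a constant-width MPNN reproduces one iteration on an LP with $m$ constraints in $O(m)$ steps, and hence $T$ iterations in $O(mT)$ steps. Since all iterations share one constraint matrix, one may hope to spread this cost across them. Here, we show that this is impossible. With $n\ge4(m+2)T$ variables, an MPNN of width $d$ needs $\Omega(mT/d)$ steps even to output only the last iterate. The bound holds on every open set of inputs, allows node identifiers and real features of unbounded precision, and is matched by a block-Krylov architecture. Furthermore, for all $n\ge m$ and $T\le n/100$, reproducing the iterates needs $\Omega(\min\{mT,\sqrt{mnT}\}/d)$ steps. At constant width, this reaches $\Omega(m^{3/2})$ on square LPs. Both bounds follow from a direct-sum theorem for the communication cost of consecutive Newton steps.

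## 1 INTRODUCTION

*Message-passing graph neural networks* (MPNNs) have become a common surrogate for expensive computations on linear optimization problems (LPs) (Gasse et al., 2019; Chen et al., 2023). Qian et al. (2024) explained their success through *interior-point methods* (IPMs). On a tripartite graph encoding an LP with $m$ constraints and $n$ variables, they reproduce an IPM iteration in $O(m)$ message-passing steps by running conjugate gradients. They compose this network once per iteration, and they train much shallower networks against the solver's intermediate iterates.

The composition looks wasteful. Each iteration solves a system of the form $AD_tA^\top+E_t$, where only the diagonal matrices $D_t$ and $E_t$ change, yet the network starts afresh every time. Sharing work between these systems, by approximating them, is a main source of speedups for sequential IPMs (Karmarkar, 1984; Cohen et al., 2019). Locality is no obstacle either, since the graph has diameter two. Could an MPNN reproduce $T$ iterations in, say, $O(m+T)$ steps, or jump directly to the last iterate?

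In this paper, we rule out both possibilities. For LPs with sufficiently many variables, the $T$th iterate alone costs $\Theta(mT/d)$ steps at width $d$. In particular, the composed network of Qian et al. is optimal in both $m$ and $T$. For LPs with fewer variables, we construct instances on which reproducing the iterates takes polynomially more steps than the graph has nodes.

*In summary, an MPNN must pay for each interior-point iteration separately, and imitating the solver can be far more expensive than finding the optimum.*

### 1.1 Additional related works

**MPNNs for convex optimization** The simulation result has been extended to quadratic objectives (Qian and Morris, 2025) and quadratic constraints (Xiong et al., 2024). These constructions also run conjugate gradients anew in each iteration. We know of no earlier lower bound for such simulations that grows with the number of iterations.

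**Depth and width of MPNNs** Loukas (2020) derived depth–width trade-offs from distributed computing, and our simulation of a network across a cut follows that idea. His bounds count bits and concern worst-case graphs. They do not apply to the real arithmetic used by Qian et al.

**Complexity of one linear system** Communication with real-valued messages goes back to Abelson (1980). Closest to our work, Luo and Tsitsiklis (1993) proved an $\Omega(k^2)$ bound, for a restricted class of protocols, on computing an entry of the inverse of a sum of two $k\times k$ matrices. There are also bit lower bounds for linear systems and LPs (Li et al., 2014; Vempala et al., 2020; Ghadiri et al., 2024), and lower bounds on matrix–vector products (Braverman et al., 2020; Dereziński et al., 2026). These results concern solving a single problem. We must add up the costs of $T$ systems that the algorithm itself generates from one matrix. For this, we adapt the chain-rule approach to direct sums (Chakrabarti et al., 2001), with ranks in place of entropies.

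## 2 BACKGROUND

**Notation** Products and quotients of vectors are entrywise. We write $\mathrm{Sym}_k$ for the symmetric $k\times k$ matrices and $\mathrm DF$ for the differential of $F$. Open sets are nonempty, and *shrinking* a set means passing to an open subset.

**Linear optimization problems** We minimize $c^\top x$ subject to $Ax\ge b$ and $x\ge0$, where $A\in\mathbb R^{m\times n}$. An *input* is an LP with a strictly feasible primal–dual starting point. We parameterize inputs by $(A,x_0,s_0,w_0,r_0)$ with $x_0,s_0,w_0,r_0>0$, setting $b=Ax_0-r_0$ and $c=A^\top w_0+s_0$.

**Interior-point methods** Fix $\sigma,\gamma\in(0,1)$, and let $\mu_0$ be the average of the $n+m$ entries of $x_0s_0$ and $w_0r_0$. Iteration $t=0,\dots,T-1$ sets $\nu_t=\sigma\mu_t$, solves
$$
\begin{aligned}
A\Delta x_t&=\Delta r_t,& s_t\Delta x_t+x_t\Delta s_t&=\nu_t\mathbf 1-x_ts_t,\\
A^\top\Delta w_t&=-\Delta s_t,& r_t\Delta w_t+w_t\Delta r_t&=\nu_t\mathbf 1-w_tr_t,
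\end{aligned}\tag{1}
$$
and takes a step of length $\alpha_t$. All our results hold for both algorithms of Qian et al. (2024).

- The *theoretical* algorithm takes $\mu_t$ to be the current average product. Its step length is the largest $\alpha\le1$ such that, along the step, every product stays at least $\gamma$ times the average. Inputs must satisfy this condition, too.
- The *practical* algorithm takes $\mu_t=\sigma^t\mu_0$. Its step length is $0.99$ times the largest $\alpha\le1$ that preserves nonnegativity. We add the customary cap $\alpha\le1$, without which the maximum need not exist.

By (1), a step of length $\alpha$ changes the average product from $\mu$ to $(1-\alpha)\mu+\alpha\nu_t$. Hence, in both algorithms, $\nu_t$ is a function of $\mu_0,\alpha_0,\dots,\alpha_{t-1}$. Moreover, $\alpha_t\in(0,1]$ is a minimum over the variables and constraints of a number computed from $\mu_t$ and their own entries of the iterate and direction. Everything is semialgebraic in the input. So, after shrinking any open set of inputs, all these quantities are smooth and each minimum is attained at a fixed *blocking* variable or constraint.

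An input takes *full steps* if, in all $T$ iterations, the line-search inequalities hold strictly for all $\alpha\in[0,1]$. This is an open condition. For such inputs, $\alpha_t$ is constant ($1$ or $0.99$), $\nu_t=\sigma^{t+1}\mu_0$, and the iterates are rational functions of the input. An example is $A=0$ with the all-ones starting point. Adding a zero row or column with initial product $\mu_0$ preserves full steps and leaves the other entries of the iterates unchanged.

**Message-passing graph neural networks** The graph of an LP has a node for each variable, a node for each constraint, and an objective node. Each $A_{ij}\ne0$ gives an edge of that weight. The objective node is joined to all others, with weights $c_j$ and $b_i$. Initial features are functions of a node's entries of the starting point, or of $\mu_0$ at the objective node. An MPNN of *depth* $L$ computes, for $\ell=1,\dots,L$,
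$$
h_v^{(\ell)}=\mathsf{UPD}_v^{(\ell)}\Big(h_v^{(\ell-1)},\bigoplus_{u\in N(v)}\mathsf{MSG}_{u,v}^{(\ell)}\big(h_u^{(\ell-1)},h_v^{(\ell-1)},e_{uv}\big)\Big).
$$
Here $e_{uv}$ is the edge weight, and $\bigoplus$ is a sum, minimum, or maximum in each coordinate. Features and incoming messages have dimension $d$, the *width*, at variable and constraint nodes. At the objective node, they have dimension $d_o$. The network *outputs* $x_t$ if this vector appears in a designated coordinate of the variable nodes after a designated step.

The functions may depend on the node, the edge, the step, and $m,n,T$. This covers node identifiers and any fixed draw of random features. We require that they are all $C^1$, or all definable in one o-minimal expansion of the real field. The latter permits arbitrary finite compositions of arithmetic operations, roots, comparisons, ReLU, and $\exp$ (Wilkie, 1996). We use only one consequence: after shrinking any open set of inputs, all features and all aggregates over subsets of neighbors are $C^1$ in the input (van den Dries, 1998).

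The networks in the proofs of Qian et al. fit this model with constant width. Their GCN, GIN, and GEN layers fit up to constant factors, since a softmax aggregate is a ratio of two sums.

## 3 LOWER BOUNDS FOR SIMULATING IPMs

We now state the lower bounds. All proofs are in Appendix A.

**Theoretical results** The first result asks only for the last iterate.

**Theorem 1.** Let $m>60$ and $n\ge4(m+2)T$. If an MPNN outputs $x_T$ on some open set of inputs, then
$$L\,(md+d_o)\ge\frac{mT(m-60)}{20}.$$

Thus $L=\Omega(mT/d)$ whenever $d_o\le md$. The second result allows fewer variables and asks for all iterates, as the composed network of Qian et al. provides. It uses *block-angular* matrices
$$A=\begin{pmatrix}C&C'\\B&0\\0&B'\end{pmatrix}\tag{2}$$
with $k$ *linking rows* $(C\ \ C')$.

**Theorem 2.** Let $n\ge m$, $T\le n/100$, and $k=\lfloor\min\{m,\sqrt{mn/T}\}/20\rfloor>60$. Consider inputs of the form (2), with the columns and the non-linking rows split as evenly as possible. Those taking full steps form an open subset of this family. If an MPNN outputs $x_1,\dots,x_T$ on some open subset of it, then
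$$L\,(kd+d_o)\ge\frac{kT(k-60)}{20}.$$

For $d_o\le kd$, this gives $L=\Omega(\min\{mT,\sqrt{mnT}\}/d)$. The condition $k>60$ is automatic for large $m$. Taking $n=m$ and $T=\lfloor m/100\rfloor$ yields $L=\Omega(m^{3/2}/d)$ on a graph with $2m+1$ nodes. This $T$ has the order of the theoretical algorithm's worst-case iteration bound at fixed accuracy (Nocedal and Wright, 2006, Theorem 14.3).

Below these thresholds, enlarging the perceptrons inside the layers cannot drive the error to zero while their smoothness stays controlled.

**Corollary 3.** Fix an open set $\Omega$ as in Theorem 1 or 2, and $L,d,d_o$ violating the corresponding bound. Consider any class of MPNNs of this size whose functions are uniformly bounded in $C^2$ on every compact set. Then there is an $\varepsilon>0$ such that every network in the class has error at least $\varepsilon$ on some input in $\Omega$.

**Idea of the proofs** We divide the graph between two parties who share $k$ constraints. In each iteration, each party contributes a $k\times k$ matrix to the Newton system. We show that if these $2T$ matrices can be varied independently, then finding all $T$ directions takes $\Omega(k^2T)$ real messages, in whatever order they are sent. One message-passing step supplies only $O(kd+d_o)$ messages.

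Independence comes from the IPM itself. As a rational function of a column of the LP, each iteration introduces a pole that earlier iterations lack. The same poles show that $x_T$ locally determines all earlier directions. For Theorem 2, there are too few columns for this argument. Instead, we construct perturbations of $B$ that change the contributed matrices arbitrarily while leaving the iterates fixed.

**Implications of the theoretical results** First, specializing to an instance distribution does not avoid Theorem 1. A definable set with empty interior has measure zero, so a definable network below the threshold is wrong on almost every input.

Secondly, imitation can be harder than optimization. Around almost every input, the optimal basis is constant. A constant-width network with this basis built in obtains the exact optimum from one run of conjugate gradients, that is, in $O(m)$ steps. On the same open set, when $n\ge4(m+2)T$, the approximation $x_T$ requires $\Omega(mT)$ steps.

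## 4 AN MPNN MATCHING THE LOWER BOUND

At constant width, Qian et al. already match Theorem 1. For larger widths, we use block conjugate gradients (O'Leary, 1980).

Eliminating the other unknowns from (1) gives $Q\Delta w_t=y$ with the positive definite matrix $Q=A\operatorname{diag}(x_t/s_t)A^\top+\operatorname{diag}(r_t/w_t)$. Fix $G\in\mathbb R^{m\times d}$, and put $p=\lceil m/d\rceil$, $W_0=(y\ \ G)$, and $R_{-1}=0$. With $^+$ denoting the pseudoinverse, the network computes
$$
R_i=W_i(W_i^\top QW_i)^+W_i^\top Q,\qquad W_{i+1}=(I-R_i-R_{i-1})QW_i,
$$
and returns
$$\sum_{i<p}W_i(W_i^\top QW_i)^+W_i^\top y.\tag{3}$$
Each constraint node stores its rows of the last two blocks. The matrices $R_i$ are applied through small Gram matrices held by the objective node.

**Proposition 4.** For every $1\le d\le m$, there is a semialgebraic MPNN of depth $O(mT/d)$, width $O(d)$, and objective width $O(d^2)$ that outputs $x_1,\dots,x_T$ on almost every input.

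The optimal value of $L(md+d_o)$ in Theorem 1 is therefore $\Theta(m^2T)$, across this range of widths.

## 5 CONCLUSION

We determined the cost of reproducing $T$ interior-point iterations by message passing when $n\ge4(m+2)T$, and showed that it is superlinear in the number of nodes already for square LPs. Our bounds concern exact simulation, and Corollary 3 gives no rate for $\varepsilon$. Quantitative bounds for approximate imitation remain open, as does the gap between $\sqrt{mnT}$ and $mT$ when $n$ is much smaller than $mT$.

## A Missing proofs

### A.1 A direct-sum theorem for Newton steps

Consider inputs of the form (2). Alice owns $C$, $B$, and the starting values of her columns and of the rows of $B$. Bob owns the primed counterparts. The starting values of the linking rows are *frozen*, that is, fixed and known to both. Some columns may be frozen as well. The remaining data of the two parties are $\xi\in U$ and $\eta\in V$, with $U$ and $V$ open.

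Let $\hat w_t,\hat r_t,z_t$ be the entries of $w_t,r_t,\Delta w_t$ on the linking rows. The *signal* is
$$\zeta=(z_t,\alpha_t,\nu_t)_{t<T}\in\mathbb R^{(k+2)T}.$$
Its part $\zeta_t=(z_{<t},\alpha_{<t},\nu_{\le t})$ determines $\hat w_t$ and $\hat r_t$. Restricting all vectors to Alice's columns and to the rows of $B$, elimination in (1) gives $\Delta x_t=H_t(f_t+C^\top z_t)$, where
$$
H_t=\big(\operatorname{diag}(s_t/x_t)+B^\top\operatorname{diag}(w_t/r_t)B\big)^{-1},\qquad f_t=\nu_t/x_t-s_t+B^\top(\nu_t/r_t-w_t).
$$
Her other directions then follow from (1). Treating the signal as an independent variable, we obtain rational functions
$$M_t(\xi;\zeta_t)=(X_t,g_t)=(CH_tC^\top,\ CH_tf_t)\in\mathcal M:=\mathrm{Sym}_k\times\mathbb R^k,$$
and likewise $M'_t(\eta;\zeta_t)$ for Bob. The linking rows of (1) become
$$
\big(X_t+X'_t+\operatorname{diag}(\hat r_t/\hat w_t)\big)z_t=\nu_t/\hat w_t-\hat r_t-g_t-g'_t.\tag{4}
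$$
The matrix on the left, which we call $Q_t$, is positive definite.

An input is *regular* if $\partial_\xi(M_0,\dots,M_{T-1})$ and $\partial_\eta(M'_0,\dots,M'_{T-1})$ are both surjective. In these partial derivatives, the signal is held fixed at its actual value.

A *protocol* of length $N$ is a $C^1$ map $\phi\colon U\times V\to\mathbb R^N$ in which each $\phi_i$ is a function of $(\xi,\phi_{<i})$ or a function of $(\eta,\phi_{<i})$. Prefixes and concatenations of protocols are protocols. By induction on $N$, every fiber of a protocol is a product set.

**Lemma 5.** Let $k\ge5$, and let every input in $U\times V$ be regular. If a protocol $\phi$ of length $N$ satisfies $\ker\mathrm D\phi\subseteq\ker\mathrm Dz_t$ everywhere, for all $t<T$, then $N\ge k^2T/10-kT$.

*Proof.* Shrink $U\times V$ so that the signal is smooth and the blocking nodes are fixed. We define reference protocols $\pi_t$. In $\pi_0$, each party sends its share of $\mu_0$. The protocol $\pi_{t+1}$ continues $\pi_t$ with $M_t$ and $M'_t$, which determine $z_t$ by (4). A party that knows the blocking node's data then sends $\alpha_t$. Inductively, $\pi_t$ determines $\zeta_t$.

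Shrink again so that all maps $(\pi_t,\phi_{\le i})$ and $(\pi_t,\phi_{\le i},z_t)$, for $0\le i\le N$, have constant rank. Fix a point $(\xi,\eta)$ with tangent space $S$. Put $\Pi_t=\ker\mathrm D\pi_t$ and
$$J_t=\partial_\xi M_t\oplus\partial_\eta M'_t\colon S\to\mathcal M\times\mathcal M.$$
Since $\mathrm D\zeta_t$ vanishes on $\Pi_t$, the total differential of $(M_t,M'_t)$ agrees with $J_t$ there. For a subspace $K\subseteq S$, let $\delta_t(K)$ be the codimension of $J_t(K\cap\Pi_t)$ in $\mathcal M\times\mathcal M$.

*Step 1: a chain rule.* We claim that
$$\sum_{t<T}\delta_t(K)\le\operatorname{codim}K+2T.\tag{5}$$
The space $K\cap\Pi_0$ has codimension at most $\operatorname{codim}K+2$. Intersecting $K\cap\Pi_t$ with $\ker J_t$ raises its codimension by $2\dim\mathcal M-\delta_t(K)$. For $t<T-1$, passing on to $K\cap\Pi_{t+1}$ raises it by at most one more. The final space lies in $\bigcap_t\ker J_t$, which has codimension $2T\dim\mathcal M$ by regularity. Since $T+1\le2T$, this proves (5).

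*Step 2: the cost of one iteration.* We claim that $\delta_t(S)\le3k/5$ implies $\delta_t(\ker\mathrm D\phi)\ge k^2/10$. Differentiating (4) along a fiber of $\pi_t$ gives
$$Q_t\dot z_t=-(\dot X+\dot X')z_t-\dot g-\dot g',\tag{6}$$
where $(\dot X,\dot g,\dot X',\dot g')$ is the image of the tangent vector under $J_t$.

Let $\rho_i$ be the rank of $\mathrm Dz_t$ on $\ker\mathrm D(\pi_t,\phi_{\le i})$. It is constant on $U\times V$. The right side of (6) maps $\mathcal M\times\mathcal M$ onto $\mathbb R^k$, so $\rho_0\ge k-\delta_t(S)\ge2k/5$. Moreover, $\rho_N=0$, and each message lowers the rank by at most one. Hence $\rho_i=2h$ for some $i$, where $h=\lfloor k/5\rfloor$.

Let $U'\times V'$ be the fiber of $(\pi_t,\phi_{\le i})$ through $(\xi,\eta)$. It is a $C^1$ manifold. Its tangent space at any point $(\xi,\eta')$ is $T_\xi U'\times T_{\eta'}V'$, where each factor consists of the velocities of $C^1$ curves in the respective set. At $(\xi,\eta)$, the map $\mathrm Dz_t$ has rank at least $h$ on one factor. By symmetry, let it be Bob's. Then there are $\eta_0,\dots,\eta_h\in V'$ such that the points $y_j=z_t(\xi,\eta_j)$ are affinely independent.

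Since $\zeta_t$ is constant on the fiber, the space
$$\mathcal E=\partial_\xi M_t(\xi;\zeta_t)\,(T_\xi U')\subseteq\mathcal M$$
is the same at all points $(\xi,\eta_j)$. By (6) at $(\xi,\eta_j)$, the vectors $\dot Xy_j+\dot g$ with $(\dot X,\dot g)\in\mathcal E$ span at most $2h$ dimensions. Therefore, the map
$$(\dot X,\dot g)\mapsto(\dot Xy_j+\dot g)_{j=0}^h$$
has rank at most $2h(h+1)$ on $\mathcal E$. On all of $\mathcal M$, it records one free vector and the action of a symmetric matrix on $h$ independent vectors. Its rank there is $k(h+1)-\binom h2$. Thus
$$
\operatorname{codim}\mathcal E\ge(k-2h)(h+1)-\binom h2=\frac{k^2}{10}-\frac52\Big(h-\frac k5\Big)^2+k-\frac{3h}2\ge\frac{k^2}{10}.
$$
The claim follows because $J_t(\ker\mathrm D\phi\cap\Pi_t)\subseteq\mathcal E\times\mathcal M$.

*Step 3: summation.* By (5) with $K=S$, at most $10T/(3k)$ indices have $\delta_t(S)>3k/5$. Applying (5) with $K=\ker\mathrm D\phi$ gives $N+2T\ge k^2T/10-kT/3$, which implies the lemma. ∎

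**Lemma 6.** Suppose that the graph is fixed on $U\times V$, and that the features and partial aggregates of an MPNN are $C^1$ there. Then some protocol of length $2k+2+2L(kd+d_o)$ determines $\mu_0$, the linking entries of $b$, and all features of the linking and objective nodes. Given its messages, each party can compute all features of its own nodes.

*Proof.* The parties first send their shares of $\mu_0$ and of the linking entries of $Ax_0$. Each then knows the initial features of its own and the shared nodes, and the weights of all edges between these nodes. In every step, each party sends, for each shared node, the aggregate of the messages from its own nodes. Both combine these aggregates with the messages between shared nodes and update the shared features. No edge joins the two parties, so each can update its own nodes. ∎

### A.2 Independence of the iterations

In this section, all $m\ge5$ rows are linking, $w_0$ and $r_0$ are frozen, and $q=(m+2)T$. We describe a column by $(a,c,x_0)\in\mathbb R^{m+2}$, so $x_t$ and $s_t$ are now scalars. For a given signal, (1) yields
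$$
s_t=c-a^\top w_t,\qquad x_{t+1}=\frac{\kappa_tx_t+\alpha_t\nu_t}{s_t},\qquad\kappa_t:=(2-\alpha_t)s_t-s_{t+1}.\tag{7}
$$
The column contributes $x_0s_0$ to $(n+m)\mu_0$, and it contributes
$$\big(aa^\top x_t/s_t,\ \ a(\nu_t/s_t-x_t)\big)$$
to $M_t$.

Call the signal *$t$-spread* if any four or fewer of $w_0,\dots,w_t$ are affinely independent. Then any four or fewer of the linear forms $s_0,\dots,s_t$ in $(a,c)$ are linearly independent. Consequently, $s_0,\dots,s_t,\kappa_0,\dots,\kappa_{t-1}$ are pairwise non-proportional.

**Lemma 7.** Fix a signal with all $\alpha_t\in(0,1]$ and $\nu_t>0$.

(a) If $t<T$ and the signal is $t$-spread, then for almost every choice of $q$ columns, their total contribution to $(\mu_0,M_0,\dots,M_t)$ has surjective differential with respect to these columns.

(b) If it is $T$-spread, then for almost every choice of $q$ columns, their values $x_T$ have injective differential with respect to the signal.

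(c) If it is $T$-spread, then for almost every choice of $T$ columns, the restrictions of $\Delta x_0,\dots,\Delta x_{T-1}$ to them are linearly independent.

*Proof.* Each claim asks for a rational minor to be nonzero. One witness therefore suffices, and it need not satisfy any positivity condition.

By (7), $x_t$ is affine in $x_0$ with slope $\prod_{\tau<t}\kappa_\tau/s_\tau$. Hence, for generic $a$, we may use $(a,s_t,x_t)$ as coordinates near the hyperplane $s_t=0$. The contributions and directions of all earlier iterations are smooth there.

(a) One column suffices for $\mu_0$. Inductively, take columns that give a surjective differential onto $(\mu_0,M_0,\dots,M_{t-1})$ and at which $M_t$ is defined. Add $m+1$ columns with $x_t=1$, $s_t=\varepsilon$, and generic affinely independent vectors $a^0,\dots,a^m$. Vary $a^i$ in direction $\varepsilon\dot a$, keeping $s_t$ and $x_t$ fixed. As $\varepsilon\to0$, the derivatives of the earlier contributions tend to zero, while that of $M_t$ tends to
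$$(\dot a\,a^{i\top}+a^i\dot a^\top,\ \nu_t\dot a).$$
These limits span $\mathcal M$. Indeed, if $(\Lambda,u)\in\mathcal M$ is orthogonal to all of them, then $2\Lambda a^i+\nu_tu=0$ for all $i$, which forces $\Lambda=0$ and $u=0$. The limiting Jacobian is block triangular with surjective diagonal blocks, so the Jacobian is surjective for small $\varepsilon\ne0$. We used at most $1+(m+1)T\le q$ columns.

(b) Use $w_1,\dots,w_T$ and the $\alpha_t,\nu_t$ as the $q$ coordinates of the signal. It suffices to show that the $q$ partial derivatives of $x_T$ are linearly independent functions of the column, since their values at $q$ generic columns then form an invertible matrix. We have
$$
x_T=x_0\prod_{t<T}\frac{\kappa_t}{s_t}+\sum_{t<T}\frac{\alpha_t\nu_t}{s_t}\prod_{t<\tau<T}\frac{\kappa_\tau}{s_\tau}.\tag{8}
$$
Suppose that a variation of the signal gives $\dot x_T\equiv0$. The coefficient of $x_0$ yields
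$$\sum_{t<T}\big(\dot\kappa_t/\kappa_t-\dot s_t/s_t\big)=0.$$
The denominators are pairwise non-proportional linear forms, so each numerator is a multiple of its denominator. Since $\dot s_t=-a^\top\dot w_t$ does not involve $c$, we get $\dot w_t=0$ for $t<T$. For $t<T-1$, the form $\dot\kappa_t=-\dot\alpha_ts_t$ is then a multiple of $\kappa_t$, so $\dot\alpha_t=0$. What remains is
$$\dot\kappa_{T-1}=-\dot\alpha_{T-1}s_{T-1}+a^\top\dot w_T=0,$$
which gives $\dot\alpha_{T-1}=0$ and $\dot w_T=0$. Finally, the first $t$ with $\dot\nu_t\ne0$ would leave an uncancelled pole along $s_t=0$ in the derivative of (8). So the variation is zero.

(c) We have $\Delta x_t=(\nu_t+x_ta^\top z_t)/s_t-x_t$. At $x_t=0$, this is unbounded as $s_t\to0$, while all earlier $\Delta x_\tau$ stay bounded. The $T$ functions are thus linearly independent, and we conclude as in (b). ∎

The actual signal depends on the columns. The next two lemmas deal with this dependence. In both, some columns may be frozen, and we call the others *free*.

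**Lemma 8.** For every open set $\Omega$ of inputs, there are a signal $\zeta$ and a set $Z$ of all but at most $q$ free columns with the following property. Some open set of values of the columns in $Z$ consists entirely of values that extend to inputs in $\Omega$ with signal $\zeta$.

*Proof.* Shrink $\Omega$ so that the signal is smooth and has constant rank $\rho\le q$. At one point, choose $\rho$ input coordinates with linearly independent partial derivatives. The fiber through this point is locally a graph over the other coordinates. Let $Z$ consist of the free columns containing no chosen coordinate. ∎

**Lemma 9.** Suppose that at least $2q+T$ columns are free.

(a) If $t<T$ and the signal is $t$-spread on an open set $\Omega$, then $\Omega$ contains a family of inputs on which $\zeta_t$ is constant and $z_t$ covers an open subset of $\mathbb R^m$.

(b) Every open set of inputs can be shrunk so that the signal is $T$-spread on it.

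*Proof.* (a) Shrink $\Omega$ so that the blocking nodes are fixed, and apply Lemma 8. The set $Z$ contains $q$ columns that are never blocking. Choose an input at which they satisfy Lemma 7(a). By the submersion theorem, we can move these columns so that their contributions to $\mu_0,M_0,\dots,M_{t-1}$ and $X_t$, evaluated at the original signal, stay fixed while $g_t$ covers an open set. The data of the blocking nodes do not move. Induction over the iterations, using (4), shows that the actual $\zeta_t$ is unchanged. By (4) again, $z_t$ covers an open set.

(b) Shrink so that the signal is continuous. It is always $0$-spread. If it is $t$-spread on an open set, use (a) to choose $z_t$ outside the finitely many subspaces spanned by at most three of the vectors $w_i-w_t$, $i\le t$. Then $w_{t+1}=w_t+\alpha_tz_t$ avoids the affine hull of any three or fewer earlier points. The signal is now $(t+1)$-spread, and this is an open condition. ∎

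### A.3 Proof of Theorem 1

Shrink the given open set so that no entry of $A$ vanishes and the signal, features, and partial aggregates are $C^1$. Freeze $w_0$ and $r_0$. By Lemma 9(b), we may assume that the signal is $T$-spread.

Since $n\ge4q$, Lemmas 7 and 8 provide an input and three disjoint groups of $q$ columns such that the first two satisfy Lemma 7(a) with $t=T-1$, and the third satisfies Lemma 7(b). Freeze the third group. Give the second group to Bob and all other columns to Alice, with $k=m$. On a small product neighborhood, every input is regular and the injectivity in Lemma 7(b) persists.

Let $\phi$ be the protocol of Lemma 6, and shrink so that it has constant rank. It determines the features of all constraint nodes and of the objective node. Hence it determines the features of the frozen variables, including their values $x_T$. These values therefore have zero differential on $\ker\mathrm D\phi$. They depend on the input only through the signal, so injectivity shows that $\mathrm D\zeta$ vanishes on $\ker\mathrm D\phi$. Lemma 5 gives
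$$2m+2+2L(md+d_o)\ge m^2T/10-mT,$$
which implies the theorem. ∎

### A.4 Proof of Theorem 2

We first construct one regular input that takes full steps. Put $P=\lfloor m/(10k)\rfloor$ and $P'=\lfloor n/(10k)\rfloor$. Then $PP'\ge mn/(400k^2)\ge T$.

*Step 1: an LP with five rows.* Start near $A=0$ and the all-ones starting point, so that all steps are full. Take $15T$ free columns, which is the number required by Lemma 9. Add $k+1$ identical frozen copies of each of $P+P'$ prototype columns, chosen so that any three of their vectors $a_j\in\mathbb R^5$ are linearly independent. We index these columns by $(i,j)$, with $0\le i\le k$ and $1\le j\le P+P'$.

Let $u_t[j]$ be the ratio $x_t/s_t$ of prototype $j$, and define
$$Y_t=\big(u_t[j]\,u_t[l]\big)_{j\le P<l}\in\mathbb R^{P\times P'}.$$
We claim that $Y_0,\dots,Y_{T-1}$ are linearly independent on an open set of values of the free columns.

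By Lemma 9(b), assume that the signal is $T$-spread. Clearly $Y_0\ne0$. Suppose that $Y_0,\dots,Y_t$ are independent on an open set, with $t+1<T$. Since the step length is constant, Lemma 9(a) lets $w=w_{t+1}$ cover an open set while $\zeta_t$, and hence $Y_0,\dots,Y_t$, stay fixed. By (7),
$$u_{t+1}[j]=\frac{\beta_j}{c_j-a_j^\top w}-u_t[j],$$
where $\beta_j>0$ is the value of $(2-\alpha_t)x_t+\alpha_t\nu_t/s_t$ at prototype $j$ and does not depend on $w$.

The entries of $Y_{t+1}$ are linearly independent rational functions of $w$. To see this, multiply a linear relation among them by the denominators for $j$ and $l$. Evaluate it where these two denominators vanish and no other does. Only the $(j,l)$ coefficient survives, multiplied by $\beta_j\beta_l\neq0$. Thus $Y_{t+1}$ cannot stay in the proper subspace spanned by $Y_0,\dots,Y_t$. Independence is an open condition, so the claim follows by induction.

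By Lemmas 7(c) and 8, we can fix the free columns within this open set so that $\Delta x_0,\dots,\Delta x_{T-1}$ are linearly independent as well.

*Step 2: adding rows.* For each column $(i,j)$ with $j\le P$, add a row $(i,j)$ whose only nonzero entry is $\theta$, in that column. Start it at $w=1$ and $r=\mu_0$. Call the resulting matrix $B$. For small $\theta$, the steps are still full. By symmetry, iterates and directions do not depend on the copy index $i$.

With $x_t,s_t$ taken at column $(i,j)$ and $w_t,r_t$ at row $(i,j)$, put
$$
\tilde u_t[j]=\Big(\frac{s_t}{x_t}+\theta^2\frac{w_t}{r_t}\Big)^{-1},\qquad v_t[j]=\theta\,\frac{w_t}{r_t}\,\tilde u_t[j]\qquad(j\le P).
$$
For $l>P$, put $\tilde u_t[l]=x_t/s_t$, taken at column $(i,l)$. Let $\tilde Y_t=(v_t[j]\tilde u_t[l])_{j\le P<l}$. At $\theta=0$, all new rows have the same iterates, so $\tilde Y_t/\theta$ tends to a positive multiple of $Y_t$ as $\theta\to0$. Fix $\theta>0$ so small that the $\tilde Y_t$ are linearly independent and the $\Delta x_t$ remain so.

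*Step 3: perturbations that preserve the iterates.* Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. Define $\bar C$ to be zero on the free columns and to have rows $(e_i-e_0)\otimes\mathbf 1$, $1\le i\le k$, on the copied columns. Evaluate $M_t$ at the signal with $z=0$ and the values of $\alpha_t,\nu_t$ from Step 2. Alice's iterates are then those of Step 2, regardless of $C$, and
$$M_t=(CH_tC^\top,\ C\Delta x_t).$$
We claim that $(M_t)_{t<T}$ has surjective differential at $(\bar C,B)$.

The five original rows annihilate every vector of the form $(e_i-e_0)\otimes y$. Hence, for the $i$th row $\bar C_i$,
$$
H_t\bar C_i^\top=(e_i-e_0)\otimes\tilde u_t,\qquad\operatorname{diag}(w_t/r_t)BH_t\bar C_i^\top=(e_i-e_0)\otimes v_t.\tag{9}
$$
The first vector is supported on the copied columns, and the second on the new rows.

Let $\Gamma\in\mathbb R^{(k+1)\times(k+1)}$ have zero row and column sums, and let $F\in\mathbb R^{P\times P'}$. Define $\dot B$ to be $\Gamma\otimes F$ on the new rows and the columns $(i,l)$ with $l>P$, and zero elsewhere. The directions agree across copies, so $\dot B\Delta x_t=0$ and $\dot B^\top\Delta w_t=0$ for every $t$. Thus the same directions solve (1) when any multiple of $\dot B$ is added to $B$, and the iterates do not change.

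It follows that $\dot g_t=0$. Differentiating the inverse in $H_t$ and using (9) gives
$$
\dot X_t[i,i']=-(e_i-e_0)^\top(\Gamma+\Gamma^\top)(e_{i'}-e_0)\,\langle F,\tilde Y_t\rangle.
$$
The vectors $e_i-e_0$ form a basis of $\mathbf 1^\perp$, so the first factor ranges over all symmetric $k\times k$ matrices. By independence of the $\tilde Y_t$, the second factor can be one at any chosen $t$ and zero at all others. Sums of these perturbations therefore realize every $(\dot X_t)_{t<T}$, with all $\dot g_t=0$. Finally, varying $C$ realizes every $(\dot g_t)_{t<T}=(\dot C\Delta x_t)_{t<T}$. This proves the claim.

*Step 4: joining two blocks.* The matrix $B$ has at most $5+0.12m$ rows and at most $15T+0.24n\le0.39n$ columns. Give each party a copy, padded to the required size with zero rows and columns of initial product $\mu_0$. Use $\varepsilon\bar C$ for both linking blocks, and start the linking rows at $w=1$ and $r=\mu_0$. For small $\varepsilon$, all steps are full and the $z_t$ stay bounded.

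Alice's iterates depend on $C$ and $z$ only through the products $C^\top z_t$. Consequently,
$$X_t(\varepsilon C,B;z)=\varepsilon^2X_t(C,B;\varepsilon z),\qquad g_t(\varepsilon C,B;z)=\varepsilon g_t(C,B;\varepsilon z).$$
After rescaling rows and columns, her Jacobian tends to that of Step 3 as $\varepsilon\to0$. The same holds for Bob, so the input is regular for small $\varepsilon\ne0$.

*Step 5: the lower bound.* On full-step inputs, the two Jacobians are given by fixed rational functions of the input. By Step 4, almost every full-step input of the form (2) is regular. Shrink the given open set to regular inputs with a fixed graph and $C^1$ features and aggregates. Freeze the linking starting values, and pass to a product neighborhood.

Run the protocol of Lemma 6. Then let each party send its share of the linking entries of $Ax_t$ for $t=1,\dots,T$, which adds $2kT$ messages. By feasibility, the messages determine every $\hat r_t$. Since the step length is constant and $\mu_0$ is known, they determine every $z_t$, inductively by the last equation of (1). After shrinking to constant rank, Lemma 5 gives
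$$2k+2+2kT+2L(kd+d_o)\ge k^2T/10-kT,$$
which implies the theorem. ∎

### A.5 Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* Otherwise, some sequence of networks in the class has error tending to zero uniformly on $\Omega$. Pass to a subsequence with the same aggregators and output positions. By the Arzelà–Ascoli theorem, all its functions converge in $C^1$ on compact sets along a further subsequence. The limits define a $C^1$ MPNN of the same size. By induction over the steps, the features converge at every input. The limiting network is therefore exact on $\Omega$, contradicting the corresponding theorem. ∎

*Proof of Proposition 4.* The matrix $R_i$ is the projector onto the range of $W_i$ that is orthogonal for the inner product $u^\top Qv$. Since $Q$ is self-adjoint for this inner product, induction shows that the ranges of $W_0,\dots,W_{p-1}$ are mutually orthogonal and sum to
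$$\mathcal K=\operatorname{range}(W_0\ \ QW_0\ \cdots\ Q^{p-1}W_0).$$
Thus (3) is the projection of $Q^{-1}y$ onto $\mathcal K$. We show that $Q^{-1}y\in\mathcal K$ for almost every $G$.

Let $n_\lambda$ be the multiplicity of the eigenvalue $\lambda$ of $Q$, and put $m'=\sum_\lambda\min\{n_\lambda,d\}$. List $\min\{n_\lambda,d\}$ independent eigenvectors for each $\lambda$ consecutively. Distribute the list cyclically among $d$ columns and sum within each column. Every column receives at most $p$ eigenvectors, with distinct eigenvalues. By the Vandermonde determinant, $(G\ \ QG\ \cdots\ Q^{p-1}G)$ has rank $m'$ for this $G$, and hence rank at least $m'$ for almost every $G$.

Its range lies in the direct sum of the projections of $\operatorname{range}G$ onto the eigenspaces, which has dimension at most $m'$. So the two spaces coincide and have dimension $m'$, and $\mathcal K$ contains every eigenspace with $n_\lambda\le d$. Fewer than $p$ eigenvalues remain. Let $\psi$ be a polynomial of degree less than $p$ that interpolates $1/\lambda$ on them. Then $\psi(Q)y\in\mathcal K$, and $Q^{-1}y-\psi(Q)y$ lies in the sum of the other eigenspaces. Hence $Q^{-1}y\in\mathcal K$.

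By Fubini's theorem, one fixed $G$ works in all $T$ iterations on almost every input. We build its rows into the constraint nodes. Multiplying a block by $Q$ takes two steps of width $O(d)$. Each Gram matrix is a sum of outer products of rows, which the objective node collects in one step of width $O(d^2)$. Multiplying a row by a matrix held at the objective node takes one message of width $O(d)$.

Each block therefore costs $O(1)$ steps. Forming $y$, recovering the other directions, and performing the line search and update take $O(1)$ further steps, as in Qian et al. (2024). The total depth is $O(pT)=O(mT/d)$. ∎
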